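# Belief Functions in Semiring-Induced Valuation Algebras: Finite and Countable Frames

Claude

*Autonomous unpublished manuscript*

## Abstract

Most valuation algebras used in local computation consist of tables with entries in a commutative semiring. Dempster–Shafer belief functions are regarded as the standard exception. They might nevertheless embed into such an algebra, for a suitable semiring and suitably enlarged frames. We show that with finite frames this is impossible for every commutative semiring, already for one variable, or for two if belief functions are normalized.

We then determine how much of a belief function can survive a translation, that is, a map which preserves zero and one and commutes with combination and projection up to invertible factors. With finite frames and at least four variables, a translation exists only if the semiring addition is idempotent. Suppose that a domain omits at least four variables, and that one of them has its frame of size $n$ replaced by a frame of size less than $n^{k+1}$. On this domain a translation retains, up to scale, only which sets of at most $k$ configurations have positive commonality. The Boolean semiring attains this bound. With countably infinite frames, in contrast, belief functions under the unnormalized rule embed into the valuations of a complete c-semiring.

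## 1 Introduction

The axioms of (Shenoy & Shafer, 1990) provide one scheme of local computation for both probability potentials and belief functions. The first of these is induced by a semiring: valuations are tables, combination multiplies entries, and projection adds them. The theory of such algebras is developed in (Kohlas & Wilson, 2008), where belief functions are named, without proof, as an exception. Set-based semiring valuations were later introduced to cover them (Pouly & Kohlas, 2011); see also (Kohlas, 2017).

A mass function is certainly not presented as a table over configurations. But this says little about the algebra, since we are free to choose both the semiring and the frames. For instance, if subsets are used as configurations, then commonality functions turn combination into pointwise multiplication (Shafer, 1976). We therefore ask: *how much of Dempster–Shafer theory can be carried by semiring valuations, when the semiring and the frames are arbitrary?*

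The closest earlier work concerns particular targets on the original frames. The plausibility transformation into probabilities commutes with Dempster's rule, but not with marginalization (Voorbraak, 1989; Cobb & Shenoy, 2006). Approximations by possibility measures are studied in (Dubois & Prade, 1990). On the algebraic side, (Kohlas & Schmid, 2021) give representation theorems for idempotent algebras, a class which excludes belief functions, and (Guan, 2026) studies isomorphisms between two algebras which are both semiring-induced. We have not found an earlier treatment of the question above.

The answer depends on whether the new frames are finite. Section 2 introduces the notation and two examples. In Section 3 we derive a law of semiring valuations on finite frames, and conclude that belief functions admit no embedding (Theorem 1 and Corollary 1). In Section 4 we allow loss of information and normalization factors, and show that four variables force the addition to be idempotent (Theorem 2). Section 5 contains the main result, a sharp bound on what such a translation retains on domains which omit four variables (Theorem 3). In Section 6 we show that nothing need be lost on countable frames (Theorem 4).

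## 2 Belief Potentials and Semiring Valuations

### 2.1 Belief Potentials

Let $r$ be a nonempty set of variables. A *domain* is a finite subset of $r$. Every variable $X$ has a finite frame $\Omega_X$ with at least two elements, two of which we name $0$ and $1$. We put $\Omega_s=\prod_{X\in s}\Omega_X$, so that $\Omega_\emptyset$ has one element.

A *belief potential* $m$ with domain $s$ assigns a real number $m(F)\ge 0$ to every nonempty $F\subseteq\Omega_s$. The sets of positive mass are its *focal sets*. We write $m=\sum_F m(F)[F]$, with the convention $[\emptyset]=0$. Combination and projection are the bilinear and linear extensions of
$$[F]\otimes[G]=[F\bowtie G],\qquad [F]^{\downarrow t}=[F^{\downarrow t}],$$
where $\bowtie$ is the natural join. For $X\in s$ we write $m^{-X}$ for $m^{\downarrow s-\{X\}}$. This valuation algebra is denoted by $\mathcal B(r)$.

Both usual versions of the theory derive from it. The potentials of total mass at most $1$ form a subalgebra $\mathcal B_1(r)$. These are the belief functions under the unnormalized rule, the missing mass being that of the empty set. If instead we identify potentials which are positive multiples of each other, we obtain the *normalized belief functions* under Dempster's rule, together with a null element on each domain.

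A potential $[R]$ is called a *relation*, and is often written $R$. Examples are the vacuous potential $e_s=[\Omega_s]$ and the null potential $0_s$. A potential is *Bayesian* if its focal sets are singletons, and *positive Bayesian* if in addition every singleton is focal. The positive Bayesian potentials with domain $s$ form a group, isomorphic to $(0,\infty)^{\Omega_s}$.

Let $\Delta(m)$ be the family of nonempty sets which are contained in a focal set of $m$. These are the nonempty sets of positive commonality. Let $\Delta_k(m)$ consist of its members of size at most $k$. Thus $\Delta_1(m)$ describes the *core* of $m$, the union of its focal sets. For potentials with the same domain we have
$$\Delta(m\otimes m')=\Delta(m)\cap\Delta(m').\tag{2.1}$$

We shall twice use an extra variable as a switch. Let $P_V=[\{0\}]$ and $Q_V=[\{1\}]$ be relations with domain $\{V\}$. If $m$ has domain $s$ and $V\notin s$, define
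$$K_V(m)=e_s\otimes P_V+m\otimes Q_V,$$
where $+$ adds masses. Since $P_V\otimes Q_V$ is null, we have
$$K_V(m)\otimes P_V=e_s\otimes P_V,\qquad K_V(m)\otimes Q_V=m\otimes Q_V,\tag{2.2}$$
$$K_V(m\otimes m')=K_V(m)\otimes K_V(m'),\qquad K_V(m^{-X})=K_V(m)^{-X}.\tag{2.3}$$

### 2.2 Homomorphisms and Translations

As in (Kohlas & Wilson, 2008), a *semiring* $A$ has a commutative and associative addition and multiplication, the latter distributing over the former. A zero element can always be adjoined. We write $a\preceq b$ if $a=b$ or $a+c=b$ for some $c$. Both operations preserve this preorder. If addition is idempotent, it is a partial order, written $\le$. A *c-semiring* has a zero and a unit, and satisfies $a+1=1$.

Choose a new nonempty frame $\Theta_X$ for every variable. These frames are finite, except in Section 6. An $A$-*valuation* with domain $s$ is a map $\Theta_s\to A$. Combination is pointwise multiplication, and projection sums over the eliminated variables. We denote the resulting valuation algebra by $\Phi(A,\Theta)$. A *homomorphism* of valuation algebras preserves domains, combination and projection. An *embedding* is an injective homomorphism.

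Transformations of belief functions are usually normalized, so we also need a notion which tolerates scale factors. If $A$ has a unit, write $\phi\propto\psi$ when $\phi=\lambda\psi$ for an invertible $\lambda\in A$.

**Definition 1** Let $A$ have a zero and a unit. A *translation* is a domain-preserving map $h:\mathcal B(r)\to\Phi(A,\Theta)$ such that $h(0_\emptyset)=0$, $h(e_\emptyset)=1$, and
$$h(m\otimes m')\propto h(m)\otimes h(m'),\qquad h(m^{\downarrow t})\propto h(m)^{\downarrow t}.$$

The factors may depend on $m$, $m'$ and $t$. No injectivity, linearity or continuity is assumed.

**Example 1** *Plausibility Transformation.* Let $A$ be the nonnegative reals, let $\Theta_X=\Omega_X$, and put $h(m)(\mathbf x)=\sum_{F\ni\mathbf x}m(F)$. This map preserves combination. For two binary variables, the relation $R=\{(0,0),(1,0),(0,1)\}$ projects to the vacuous potential on the second variable, whose image is $(1,1)$. But $h(R)$ projects to $(2,1)$. So $h$ is not a translation.

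**Example 2** *Power Frames.* Let $A$ be the Boolean semiring, let $k\ge1$, and put $\Theta_X=\Omega_X^k$. An element of $\Theta_s$ is then a list of $k$ elements of $\Omega_s$. Define
$$h_k(m)(\mathbf x_1,\dots,\mathbf x_k)=1\iff\{\mathbf x_1,\dots,\mathbf x_k\}\in\Delta(m).$$
A list lies in $F\bowtie G$ exactly if its two projections lie in $F$ and $G$. It lies in $F^{\downarrow t}$ exactly if it is the projection of a list in $F$. Since masses do not cancel, $h_k$ is a homomorphism and a translation. The table $h_k(m)$ records precisely $\Delta_k(m)$. Passing to subsets of bounded size in this way is familiar from $k$-coherence in team semantics (Kontinen, 2013).

## 3 A Law of Semiring Valuations on Finite Frames

The vacuous potential is idempotent and projects to the vacuous potential. We first show that a finite table with these properties makes part of the semiring additively periodic. In this section $A$ is an arbitrary semiring, with a zero adjoined if necessary.

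**Lemma 1** *Let $u_1,\dots,u_N\in A$ satisfy $u_i^2=u_i$ and $u_i(u_1+\dots+u_N)=u_i$. Put $M=(N+1)!$. If $S\subseteq\{1,\dots,N\}$ has at least two elements, then $u_S=\prod_{i\in S}u_i$ satisfies $(M+1)u_S=u_S$.*

*Proof.* Put $M_{N+1}=1$ and $M_j=(j-1)M_{j+1}$ for $2\le j\le N$. Each $M_j$ divides $M$. So it suffices to prove $(M_j+1)u_S=u_S$ for $|S|=j$, which we do by downward induction on $j$.

Let $a=u_S$ and $b=\sum_{i\notin S}u_{S\cup\{i\}}$. Then $(M_{j+1}+1)b=b$, either by induction or because $b=0$. Multiplying $a$ by $u_1+\dots+u_N$ gives $a=ja+b$. Thus $a=a+c$ with $c=(j-1)a+b$. Adding $c$ repeatedly, we obtain
$$a=a+(M_{j+1}+1)c=(a+c)+M_{j+1}(j-1)a=a+M_ja.\qquad\square$$

We combine this with a multiplicative form of the classical Gauss congruence for power sums. Let $\mu$ be the Möbius function, keep $M=(N+1)!$, and define polynomials in $T_1,\dots,T_N$ by
$$p_j=T_1^j+\dots+T_N^j,\qquad G_\pm=\prod_{j\mid M,\ \mu(j)=\pm1}p_j^{M/j}.$$
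Since $M\ge2$, the two products have equally many factors. Both are therefore homogeneous of the same degree $D$.

**Lemma 2** *Let $u_1,\dots,u_N$ be as in Lemma 1, and let $a_iu_i=a_i$ for all $i$. Then $p_1^{ND}G_+$ and $p_1^{ND}G_-$ have the same value at $(a_1,\dots,a_N)$.*

*Proof.* Let $\ell$ be a prime dividing $M$, and let $\ell^v$ be its largest power dividing $M$. The squarefree divisors of $M$ fall into pairs $j,j\ell$ with $\ell\nmid j$, on which $\mu$ has opposite signs. Coefficientwise we have $p_{j\ell}\equiv p_j^\ell\pmod\ell$. As $\ell^{v-1}$ divides $M/(j\ell)$, it follows that
$$p_{j\ell}^{M/(j\ell)}\equiv p_j^{M/j}\pmod{\ell^v}.$$
Hence $G_+\equiv G_-$ modulo each $\ell^v$, and so modulo $M$.

Every monomial of degree $(N+1)D$ is divisible by some $T_i^D$, and $T_i^D$ occurs in both $G_+$ and $G_-$. So the monomial has positive coefficients in both polynomials of the lemma, and these coefficients are congruent modulo $M$. For a power of a single indeterminate, both equal $1$. Any other monomial has a value $w$ with $w=wu_S$ for some $|S|\ge2$. By Lemma 1, $(M+1)w=w$, so it contributes equally to both sides. $\square$

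**Theorem 1** *Let $A$ be any semiring, let the frames $\Theta_X$ be finite, and let $h:\mathcal B(r)\to\Phi(A,\Theta)$ be a homomorphism. For every domain $s\ne r$, all positive Bayesian potentials with domain $s$ have the same image under $h$.*

*Proof.* Choose $X\in r-s$ and put $N=|\Theta_X|$. We have $e_X\otimes e_X=e_X$ and $e_X\otimes e_X^{\downarrow\emptyset}=e_X$. So the entries $u_x$ of $h(e_X)$ satisfy the assumptions of Lemma 1.

Let $m$ have domain $s\cup\{X\}$. Taking powers with respect to combination, define
$$\pi_j=(m^j)^{\downarrow s},\qquad g_\pm=\pi_1^{ND}\otimes\bigotimes_{j\mid M,\ \mu(j)=\pm1}\pi_j^{M/j}.$$
Fix $\mathbf y\in\Theta_s$. Since $m\otimes e_X=m$, the elements $a_x=h(m)(\mathbf y,x)$ satisfy $a_xu_x=a_x$. Moreover $h(\pi_j)(\mathbf y)=\sum_x a_x^j$. Lemma 2 therefore gives
$$h(g_+)=h(g_-).\tag{3.1}$$

Now choose $\tau_{\mathbf c}\in[0,1]$ for each $\mathbf c\in\Omega_s$. Let $m$ be Bayesian, with mass $1$ at $(\mathbf c,0)$, mass $\tau_{\mathbf c}$ at $(\mathbf c,1)$, and no other mass. Then $g_+$ and $g_-$ are positive Bayesian. Their quotient at $\mathbf c$ is $\rho(\tau_{\mathbf c})$, where
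$$\rho(\tau)=\prod_{j\mid M}(1+\tau^j)^{\mu(j)M/j}.$$
This function is continuous and $\rho(0)=1$. Also $\rho(1)\ge2$, because $\sum_{j\mid M}\mu(j)M/j$ is Euler's totient of $M$.

The restriction of $h$ to the group $(0,\infty)^{\Omega_s}$ is a group homomorphism onto its image. By (3.1) its kernel contains $[1,2]^{\Omega_s}$, and this set generates the group. $\square$

**Corollary 1** *Neither $\mathcal B(r)$ nor $\mathcal B_1(r)$ embeds into a semiring-induced valuation algebra with finite frames. If $|r|\ge2$, the same holds for normalized belief functions.*

*Proof.* For $\mathcal B(r)$, apply Theorem 1 with $s=\emptyset$. For normalized belief functions, compose with the quotient map and take $|s|=1$. For $\mathcal B_1(r)$, take $s=\emptyset$ and $m=\frac12[\{0\}]+\frac12[\{1\}]$. The derivation of (3.1) stays inside $\mathcal B_1(r)$, and homogeneity gives $g_+/g_-=\rho(1)\ne1$. $\square$

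The restriction to two variables is necessary.

**Example 3** *One Variable.* Let $r=\{X\}$. Let $A$ be the algebra over the two-element field whose basis consists of the normalized belief functions on $X$. They are multiplied by Dempster's rule, with total conflict giving $0$. Let $\Theta_X$ consist of the nonempty subsets of $\Omega_X$ and two further points.

At a subset $C$, let $h(m)$ be $1$ if $C$ lies in the core of $m$, and $0$ otherwise. At both further points, let $h(m)$ be the normalization of $m$, or $0$ if $m$ is null. On the empty domain, send positive masses to $1$ and the null potential to $0$. This map preserves combination. The entries of $h(m)$ add up to $1$ unless $m$ is null, since a nonempty core has an odd number of nonempty subsets. So $h$ induces an embedding of the normalized belief functions.

## 4 Translations and Idempotent Addition

### 4.1 Fixing the Scale

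We use one variable as a switch in order to choose the scale factors consistently.

**Lemma 3** *Let $h$ be a translation and let $Y\in r$. The valuations $h(m)$, for $m\in\mathcal B(r-\{Y\})$, can be multiplied by invertible elements so that still $h(e_\emptyset)=1$, and*
$$h(m\otimes m')=h(m)\otimes h(m'),\qquad h(m)^{-X}=\lambda_X\,h(m^{-X}).\tag{4.1}$$
*Here $\lambda_X=h(e_X)^{\downarrow\emptyset}$ is invertible. If $h$ is a homomorphism, no rescaling is needed.*

*Proof.* For a relation $R$ we have $h(R)\otimes h(R)=\lambda h(R)$ with $\lambda$ invertible. Replace $h(R)$ by $\lambda^{-1}h(R)$, which is idempotent. Proportional idempotent valuations are equal: if $\phi=\lambda\psi$, then $\lambda^2\psi=\lambda\psi$, and so $\lambda\psi=\psi$. Hence $h$ now preserves the combination of relations exactly, and $h(e_\emptyset)$ is still $1$.

If $R$ is nonempty, then $h(R)^{\downarrow\emptyset}$ is invertible. Consequently $h(R)$ can be cancelled from $\phi\otimes h(R)=\psi\otimes h(R)$ whenever $\phi$ and $\psi$ have a common domain disjoint from that of $R$. It suffices to sum over the variables of $R$.

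Let $m$ have domain $s$, with $Y\notin s$. By (2.2) and cancellation, there is a unique $H(m)\propto h(K_Y(m))$ such that
$$H(m)\otimes h(P_Y)=h(e_s)\otimes h(P_Y).\tag{4.2}$$
There is then a unique $h'(m)\propto h(m)$ such that
$$H(m)\otimes h(Q_Y)=h'(m)\otimes h(Q_Y).$$

By (2.3), $H(m)\otimes H(m')$ is proportional to $h(K_Y(m\otimes m'))$, and it satisfies (4.2) for $m\otimes m'$. So it equals $H(m\otimes m')$. Similarly $\lambda_X^{-1}H(m)^{-X}=H(m^{-X})$, because $h(e_s)^{-X}=\lambda_Xh(e_{s-\{X\}})$. Combining these two equations with $h(Q_Y)$ and cancelling gives (4.1) for $h'$.

For a relation $R$, the valuation $h'(R)$ is idempotent, and so equals $h(R)$. Finally, if $h$ is a homomorphism, then $H(m)=h(K_Y(m))$ and $h'=h$. $\square$

### 4.2 Excluding Fields

The next lemma extracts an infinite ascending chain from three variables. The chain argument is the usual one by which three-variable descriptions of an unbounded order exclude finite models.

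**Lemma 4** *Let $\mathbb F$ be a field. There is no domain-preserving map $g$ from the relations over three variables to $\mathbb F$-valuations on finite frames which satisfies $g(0_\emptyset)=0$, $g(e_\emptyset)=1$ and (4.1) with nonzero factors $\lambda_X$.*

*Proof.* Suppose that $g$ exists. Its values are idempotent, hence $0$ or $1$. Delete from each $\Theta_X$ the points where $g(e_X)$ vanishes. Every $g(R)$ vanishes on configurations containing such a point, so no sum changes. Now $g(e_s)$ is identically $1$.

For $\mathbf y\in\Theta_s$, the relations $R\subseteq\Omega_s$ with $g(R)(\mathbf y)=1$ are closed under intersections and supersets. Let $C_{\mathbf y}$ be the least of them. Writing $\mathbf 1[\cdot]$ for the indicator of a condition, we have
$$g(R)(\mathbf y)=\mathbf 1[C_{\mathbf y}\subseteq R].$$
For $R\subseteq\Omega_t$ with $t\subseteq s$ we have $g(R\otimes e_s)(\mathbf y)=g(R)(\mathbf y^{\downarrow t})$. It follows that
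$$(C_{\mathbf y})^{\downarrow t}=C_{\mathbf y^{\downarrow t}}.\tag{4.3}$$

Let $X\notin s$ and $R\subseteq\Omega_{s\cup\{X\}}$. By (4.1),
$$\begin{aligned}\sum_{x\in\Theta_X}\mathbf 1[C_{\mathbf y,x}\subseteq R]
&=\lambda_X\prod_{\mathbf c\in C_{\mathbf y}}\Big(1-\prod_{a\in\Omega_X}\big(1-\mathbf 1[(\mathbf c,a)\in R]\big)\Big)\\
&=\lambda_X\sum_{E:\ E^{\downarrow s}=C_{\mathbf y}}(-1)^{|E|-|C_{\mathbf y}|}\,\mathbf 1[E\subseteq R].\end{aligned}$$
The functions $R\mapsto\mathbf 1[E\subseteq R]$ are linearly independent, since the inclusion matrix is unitriangular. We conclude:

(∗) Every $E\subseteq\Omega_{s\cup\{X\}}$ with $E^{\downarrow s}=C_{\mathbf y}$ equals $C_{\mathbf y,x}$ for some $x\in\Theta_X$.

Let $v$ and $w$ be points of the new frames of two different variables. Write $v<w$ if every $(a,b)\in C_{v,w}$ with $a=1$ has $b=1$, while some $(a,b)\in C_{v,w}$ has $a\ne1$ and $b=1$. This relation is asymmetric. If $v<w$ and $w<z$, and the three points belong to three different variables, then (4.3) applied to $C_{v,w,z}$ gives $v<z$.

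We construct points $v_1,v_2,\dots$ belonging to the three variables in cyclic order, such that each $C_{v_i}$ is the whole original frame. The point $v_1$ exists by (∗) with $s=\emptyset$. Given $v_i$, apply (∗) to
$$E=\{(a,b):a\ne1\text{ or }b=1\},$$
both of whose projections are whole frames. This gives $v_{i+1}$ with $v_i<v_{i+1}$.

By induction on $j-i$, we have $v_i<v_j$ whenever $i<j$ and $3\nmid j-i$. Indeed, for $j-i>1$ we pass through $v_{i+1}$ if $j-i\equiv2\pmod 3$, and through $v_{i+2}$ if $j-i\equiv1\pmod 3$. Since the frames are finite, $v_i=v_j$ for some $i<j$ with $3\mid j-i$. Then $v_i<v_{i+1}$ and $v_{i+1}<v_i$, a contradiction. $\square$

### 4.3 Idempotency

**Theorem 2** *Let $r$ contain at least four variables, and let $h:\mathcal B(r)\to\Phi(A,\Theta)$ be a translation with finite frames. Then the addition of $A$ is idempotent. Moreover, for every $Y\in r$, the rescaled map of Lemma 3 is a homomorphism on $\mathcal B(r-\{Y\})$.*

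*Proof.* Rescale $h$ by Lemma 3, and fix three variables other than $Y$. Let $A_0$ be the subsemiring generated by $0$, $1$, the three elements $\lambda_X^{-1}$, and the entries of all $h(R)$, where $R$ is a relation over these variables.

If the ring of differences of $A_0$ were nonzero, it would map onto a field. Composing $h$ with this map would contradict Lemma 4. So $1=0$ in that ring, which means that
$$1+a=a\quad\text{for some }a\in A_0.\tag{4.4}$$

We next replace $a$ by an invertible element. Let $X$ be one of the three variables, and let $u_x$, $\alpha_x$, $\beta_x$ be the entries of $h(e_X)$, $h(P_X)$, $h(Q_X)$. By (4.1), each of these tables has sum $\lambda_X$. Furthermore $\alpha_xu_x=\alpha_x$, $\beta_xu_x=\beta_x$ and $\alpha_x\beta_x=0$. Hence
$$\lambda_X^2=\sum_{x\ne x'}\alpha_x\beta_{x'}.$$
A term $w=\alpha_x\beta_{x'}$ satisfies $2w=w(u_x+u_{x'})\preceq w\lambda_X$. Summing and dividing by $\lambda_X^2$ gives $1+1\preceq\lambda_X$.

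Let $\Lambda$ be the set of nonempty finite products of the three elements $\lambda_X$. Every generator of $A_0$ lies below an element of $\Lambda$. Indeed $\lambda_X^{-1}\preceq1\preceq\lambda_X$, and an entry of $h(R)$ lies below the sum of all entries, which by (4.1) is $0$, $1$ or an element of $\Lambda$. This property passes to products. It also passes to sums, because $u+v\preceq2uv\preceq u^2v$ for $u,v\in\Lambda$. So $a\preceq u$ for some $u\in\Lambda$, and (4.4) gives $1+u=u$.

Expanding the product, we can write $u=f_1+\dots+f_n$ with $f_i^2=f_i$. Let $f$ be a term in the expansion of $u^n$. Then $f+fu=fu$ and $fu\preceq u^{n+1}$, so
$$f+u^{n+1}=u^{n+1}.$$
Every term in the expansion of $u^{n+1}$ has a repeated factor, and therefore equals a term of $u^n$. Adding these terms one at a time gives $u^{n+1}+u^{n+1}=u^{n+1}$. Since $u$ is invertible, $1+1=1$.

Finally let $X\ne Y$ be any variable, and put $N=|\Theta_X|$. As $\lambda_X$ is a sum of $N$ multiplicative idempotents, the expansions of $\lambda_X^N$ and $\lambda_X^{N+1}$ have the same set of terms. They are equal, since addition is idempotent. So $\lambda_X=1$, and (4.1) says that $h$ is a homomorphism. $\square$

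In particular, no choice of finite frames repairs Example 1. With four or more variables there is no translation into probability potentials at all.

## 5 What a Translation Retains

We now show that, on domains which omit four variables, the power frames of Example 2 retain as much as is possible.

**Theorem 3** *Let $h:\mathcal B(r)\to\Phi(A,\Theta)$ be a translation with finite frames, and let $k\ge0$ be an integer. Let $s$ be a domain such that $r-s$ contains at least four variables, one of which, $X$, satisfies*
$$|\Theta_X|<|\Omega_X|^{k+1}.$$
*Then, for all belief potentials $m$ and $m'$ with domain $s$:*

1. *$h(m)$ is proportional to a valuation whose entries are multiplicatively idempotent;*
2. *if $\Delta_k(m)=\Delta_k(m')$, then $h(m)\propto h(m')$.*

*If the translation is a homomorphism, proportionality can be replaced by equality in both statements.*

*Proof.* Let $X,Y,V,W$ be distinct variables outside $s$. By Theorem 2, addition is idempotent, and after rescaling $h$ is a homomorphism on $\mathcal B(r-\{Y\})$. We prove both statements, with equality, for this homomorphism.

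By Theorem 1, $h$ takes only the values $0$ and $1$ on the empty domain. Every entry of a table lies below the sum of its entries. So every entry of every $h(m)$ is at most $1$. For relations $R\subseteq R'$ we thus have, pointwise,
$$h(R)=h(R)\otimes h(R')\le h(R').\tag{5.1}$$

*Step 1: the masses are lost.* Let $t\subseteq s\cup\{X\}$. Consider potentials
$$m=\sum_{i=1}^nc_i[F_i],\qquad m'=\sum_{i=1}^nc_i'[G_i],\tag{5.2}$$
where $c_i,c_i'>0$ and $F_i\subseteq G_i\subseteq\Omega_t$. Empty sets and repetitions are allowed. We claim that $h(m)\le h(m')$. The idea is to build a belief potential from probabilities and relations, as in (Dempster, 1967), using $V$ and $W$ alternately.

We prove by induction on $n$ that
$$h(K_V(m))\le h(K_V(m'))\quad\text{and}\quad h(K_W(m))\le h(K_W(m')).$$
For $n=0$ the two sides are equal. For the induction step, let pairs denote values of $(V,W)$, and define the relation
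$$R_F=\big(\Omega_t\times\{(0,0),(1,1)\}\big)\cup\big(F\times\{(1,0)\}\big).$$
Let $\pi_c$ be the positive Bayesian potential on $\{V,W\}$ with mass $c$ at $(1,0)$ and mass $1$ at every other configuration. Then
$$R_F\otimes\pi_c=[\Omega_t\times\{(0,0)\}]+[\Omega_t\times\{(1,1)\}]+c\,[F\times\{(1,0)\}],$$
and consequently
$$K_V(m+c[F])=\big(R_F\otimes\pi_c\otimes K_W(m)\big)^{-W}.$$
By Theorem 1, $h(\pi_c)$ does not depend on $c$. By (5.1), $F\subseteq G$ implies $h(R_F)\le h(R_G)$. Since combination and projection are monotone, the induction step follows for $V$, and by symmetry for $W$. The claim now follows from $m=(K_V(m)\otimes Q_V)^{-V}$.

*Step 2: only $\Delta(m)$ remains.* Suppose that $m$ and $m'$ have domain $t$ and that $\Delta(m)\subseteq\Delta(m')$. Pair every focal set of $m$ with a focal set of $m'$ containing it. In addition, pair the empty set with every focal set of $m'$. Dividing each mass $m'(G)$ equally among the pairs with second member $G$ puts $m$ and $m'$ in the form (5.2). Hence
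$$\Delta(m)\subseteq\Delta(m')\quad\text{implies}\quad h(m)\le h(m').\tag{5.3}$$
By (2.1), $\Delta(m\otimes m)=\Delta(m)$, so $h(m)\otimes h(m)=h(m)$. This proves statement 1.

The entries of the tables $h(m)$ with domains in $s\cup\{X\}$ are thus idempotent and at most $1$. Both properties pass to sums and products. So these entries generate a c-semiring $L$ with idempotent multiplication. Such a semiring is a distributive lattice, with join $+$ and meet $\times$ (Kohlas & Wilson, 2008, Theorem 1). The homomorphisms from a distributive lattice onto $\{0,1\}$ separate its elements. Composing $h$ with them, we may assume for statement 2 that all these entries lie in the Boolean semiring.

*Step 3: only small sets remain.* Let $m$ and $m'$ have domain $s$, with $\Delta_k(m)=\Delta_k(m')$. Suppose that $h(m)(\mathbf y)=1$. By symmetry, it suffices to show that $h(m')(\mathbf y)=1$.

Among the potentials on $s$ whose image has value $1$ at $\mathbf y$, choose $m_0$ with $\Delta(m_0)$ minimal. These potentials are closed under combination. So by (2.1), for every $m_1$ on $s$,
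$$h(m_1)(\mathbf y)=1\quad\text{implies}\quad\Delta(m_0)\subseteq\Delta(m_1).\tag{5.4}$$

Let $C\in\Delta(m_0)$. Extend each function $f:C\to\Omega_X$ arbitrarily to $\Omega_s$, and let $m_f$ be the combination of $m_0$ with the graph of this extension. Then $m_f^{\downarrow s}=m_0$. Hence there is an $x_f\in\Theta_X$ with $h(m_f)(\mathbf y,x_f)=1$.

Suppose that $x_f=x_{f'}$. Then the image of $m_1=(m_f\otimes m_{f'})^{\downarrow s}$ has value $1$ at $\mathbf y$. By (5.4), $C$ is contained in a focal set of $m_1$. The two extensions agree on every focal set of $m_1$, so $f=f'$. Therefore
$$|\Omega_X|^{|C|}\le|\Theta_X|,$$
which gives $|C|\le k$. Using (5.4) once more, we obtain
$$\Delta(m_0)\subseteq\Delta_k(m)=\Delta_k(m')\subseteq\Delta(m').$$
By (5.3), $h(m')(\mathbf y)=1$. $\square$

The bound is sharp. For $k\ge1$, the translation $h_k$ of Example 2 satisfies the assumption on the frames and retains all of $\Delta_k(m)$. At $|\Theta_X|=|\Omega_X|^{k+1}$, the translation $h_{k+1}$ retains $\Delta_{k+1}(m)$.

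On the original frames we may take $k=1$. So on domains which omit four variables, a translation then retains nothing but the core, whatever the semiring. With infinitely many variables, the restriction on the domain disappears.

**Corollary 2** *Let $r$ be infinite, and let $h$ be a translation with finite frames. Suppose that $|\Theta_X|<|\Omega_X|^{k+1}$ for some variable $X$. Then, on every domain, $\Delta_k(m)=\Delta_k(m')$ implies $h(m)\propto h(m')$.*

*Proof.* Let $s$ be the domain. Choose a domain $t$ disjoint from $s\cup\{X\}$ and an injection $\iota:\Omega_s\to\Omega_t$, with graph $R$. Put $m^\circ=\sum_Fm(F)[\iota(F)]$, so that $m=(m^\circ\otimes R)^{\downarrow s}$, and do the same for $m'$. Theorem 3, applied to $t$, gives $h(m^\circ)\propto h(m'^\circ)$. Now combine with $h(R)$ and project to $s$. $\square$

## 6 Countable Frames

The preceding arguments all count the points of a frame. We now show that this finiteness is essential.

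Call a semiring with idempotent addition *complete* if every family has a supremum, regarded as its sum, and multiplication distributes over these sums. The c-semirings of (Bistarelli et al., 1997) are complete by definition. For a complete semiring, $\Phi(A,\Theta)$ is a valuation algebra on infinite frames as well.

The construction follows the algebraic treatment of quantifiers in (Rasiowa & Sikorski, 1963), where an existential formula is the supremum of its instances. The values of a variable will be the names of its copies. The order we use is a form of the inclusion of random sets (Dubois & Prade, 1986).

**Theorem 4** *Let $r$ be any set of variables, and put $\Theta_X=\mathbb N$ for all $X$.*

1. *There is a complete semiring $A$ with idempotent addition, and an embedding $h:\mathcal B(r)\to\Phi(A,\Theta)$ with $h(0_\emptyset)=0$ and $h(e_\emptyset)=1$.*
2. *There is such an embedding of $\mathcal B_1(r)$ for which $A$ is a complete c-semiring.*

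*Proof.* (1) Introduce copies $(X,i)$ of each variable $X$, for $i\in\mathbb N$, each with frame $\Omega_X$. A *cylinder* is a subset of the product of all their frames which depends on only finitely many copies. Let $\mathcal M$ consist of the finite nonnegative combinations $a=\sum_Fa(F)[F]$ of nonempty cylinders. With $[F][G]=[F\cap G]$ and $[\emptyset]=0$, this is a commutative monoid. Its unit $1$ gives mass one to the whole product.

Write $a\sqsubseteq b$ if
$$\sum_Fa(F)v(F)\le\sum_Fb(F)v(F)$$
for every real function $v$ on cylinders which is monotone under inclusion and has $v(\emptyset)=0$. This is a preorder with least element $0$. It is also antisymmetric. If $a\ne b$, take a maximal $C$ with $a(C)\ne b(C)$. Then $v(F)=\mathbf 1[C\subseteq F]$ gives different sums. Multiplication preserves the order, since $F\mapsto v(F\cap G)$ is again such a function.

For a copy $\xi$, let $\exists_\xi F$ be the least cylinder which contains $F$ and does not depend on $\xi$. Extend $\exists_\xi$ linearly to $\mathcal M$. We have $a\sqsubseteq\exists_\xi a$. The map $\exists_\xi$ preserves the order, since we may replace $v$ by $v\circ\exists_\xi$. If no focal set of $a$ depends on $\xi$, then $\exists_\xi a=a$ and $\exists_\xi(ab)=a\,\exists_\xi b$.

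For $m$ with domain $s$ and $\mathbf y\in\mathbb N^s$, let $m\langle\mathbf y\rangle\in\mathcal M$ be obtained by replacing every $X\in s$ by its copy $(X,\mathbf y_X)$. Let $X\in s$ and $\mathbf z\in\mathbb N^{s-\{X\}}$. For every $i$ we have $\exists_{(X,i)}\,m\langle\mathbf z,i\rangle=m^{-X}\langle\mathbf z\rangle$. We claim that, for all $a,b\in\mathcal M$,
$$a\cdot m\langle\mathbf z,i\rangle\sqsubseteq b\ \text{ for all }i\quad\iff\quad a\cdot m^{-X}\langle\mathbf z\rangle\sqsubseteq b.\tag{6.1}$$
The implication from right to left holds because $m\langle\mathbf z,i\rangle\sqsubseteq m^{-X}\langle\mathbf z\rangle$. For the converse, choose $i$ such that no focal set of $a$ or $b$ depends on $(X,i)$, and apply $\exists_{(X,i)}$ to the $i$-th inequality. This is where the frames must be infinite.

The subsets of $\mathcal M$ form a complete semiring under union and elementwise multiplication. For $U\subseteq\mathcal M$ put
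$$U^*=\{(a,b)\in\mathcal M^2:au\sqsubseteq b\text{ for all }u\in U\},$$
and identify $U$ with $U'$ if $U^*=U'^*$. This identification respects arbitrary unions, since $(\bigcup_jU_j)^*=\bigcap_jU_j^*$. It respects products, since $(a,b)\in(UU')^*$ exactly if $(au',b)\in U^*$ for all $u'\in U'$. The quotient $A$ is therefore a complete semiring with idempotent addition. Its zero is the class of $\emptyset$, which is also that of $\{0\}$. Its unit is the class of $\{1\}$.

Define $h(m)(\mathbf y)$ to be the class of $\{m\langle\mathbf y\rangle\}$. Renaming commutes with combination, so $h$ preserves combination. By (6.1),
$$\sum_{i\in\mathbb N}h(m)(\mathbf z,i)=h(m^{-X})(\mathbf z),$$
so $h$ preserves projection. Finally, $\{u\}^*=\{u'\}^*$ implies $u=u'$, as we see from the pairs $(1,u)$ and $(1,u')$. Since $m\langle\mathbf y\rangle$ determines $m$ for any fixed $\mathbf y$, the map $h$ is injective.

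(2) Repeat the construction in the submonoid of elements of total mass at most $1$, which is closed under every $\exists_\xi$. Each of its elements satisfies $u\sqsubseteq1$. Hence $(U\cup\{1\})^*=\{1\}^*$ for all $U$, and $A$ is a c-semiring. $\square$

## 7 Conclusion

On finite frames, belief functions are an exception to the semiring framework for every choice of semiring. Even if normalization and loss of information are allowed, a translation forgets all masses on any domain which omits four variables. Enlarging frames of size $n$ to size $n^k$ then allows it to record which sets of at most $k$ configurations lie in a common focal set, and no more. Crisp constraints already achieve this. On countable frames the exception disappears, and belief functions under the unnormalized rule become soft constraints over a complete c-semiring.

The last result is structural and gives no faster algorithm, since the semiring elements are built from belief potentials. The negative results concern maps which keep the variables and commute with both operations. They do not exclude reductions which introduce auxiliary variables, or transformations which only bound the marginals, in the manner of the bounding schemes of (Kohlas & Wilson, 2008). We have also not classified translations on domains which omit fewer than four variables. Example 3 shows that they can retain more there.
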